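# Convergence Analysis of Data Augmentation for High-Dimensional Incomplete Data: Metastability at $n\asymp d$ and a Mixing Transition at $n\asymp d\log d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sampler for a multivariate normal model with non-monotone missing data alternates between imputing the missing entries and drawing the parameters. We analyze it for $n$ observations of $d$ responses with an unrestricted covariance matrix, allowing $d$ to be proportional to $n$. Our conditions hold, in particular, when less than half of the information about the mean is missing. If $n\ge Cd$, the chain reaches, in $O(\log n)$ iterations, the posterior conditioned on the covariance matrix having no eigenvalue below $e^{-cn/d}$. It stays there for exponentially many iterations, even when the posterior is improper, and its draws attain the minimax rate in spectral norm. The order of the exponent $n/d$ is sharp. The conditioning can be dropped if about $2d$ rows are complete. Without complete rows, and under a standard proper inverse Wishart prior, there is a transition: the chain mixes in $O(\log n)$ iterations when $n\ge Cd\log d$, but can need $e^{cn}$ iterations when $Cd\le n\le cd\log d$.

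## 1. Introduction

Multiple imputation of continuous data is commonly carried out with the data augmentation algorithm of Tanner and Wong (1987) for the multivariate normal model (Schafer, 1997). The chain is run for a modest number of iterations, and its output is treated as a posterior sample. We study whether this is justified when the number of variables is comparable to the sample size.

Li, Qin and Jones (2022) analyzed the algorithms of Liu (1996) for regression with incomplete responses and Gaussian mixture errors. They proved geometric ergodicity for monotone missing structures. For other structures the missing entries must be imputed inside the chain, which gives what they call a DAI algorithm, and they proved Harris ergodicity. Their checkable condition requires at least $p+d$ complete rows, where $p$ is the number of predictors. This leaves two questions. How many iterations does the DAI algorithm need? And what does it do when, as is typical for large $d$, few or no rows are complete? In that case the default posterior can be improper, and the chain then has no stationary distribution (Hobert and Casella, 1996).

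We answer both questions for Gaussian errors, at sample sizes of the optimal order $n\asymp d$. Started from the available-case estimate, the chain approaches an explicit distribution at a rate arbitrarily close to the fraction of missing information. That distribution is the posterior with extremely ill-conditioned covariance matrices removed. The chain remains close to it for exponentially long. When the posterior is proper, the removed part is negligible if there are $2d+p$ complete rows or, for standard priors, if $n\ge Cd\log d$. Below the order $d\log d$ it can carry almost all of the posterior mass. The chain then gives accurate answers although it has not converged, while exact posterior draws would be inaccurate.

The connection between convergence rates and missing information goes back to Dempster, Laird and Rubin (1977) and Liu, Wong and Kong (1994). Bounds with growing dimension are known for several other data augmentation chains, including those for probit, logistic and lasso regression (Qin and Hobert, 2019; Lee and Zhang, 2024). Those targets are log-concave, possibly after a transformation. Ascolani and Zanella (2024) treat Gibbs samplers whose global parameter has fixed dimension. Recent theory for imputation is either fixed-dimensional (Huang and van Buuren, 2026) or at the population level (Zou and Näf, 2026). We know of no earlier mixing bound for the present algorithm with growing $d$.

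The difficulty is that there are order $d^2$ parameters and only order $d$ observations. We therefore prove contraction only along the path of the chain. Contraction makes each iterate a Lipschitz function of the data and the simulation noise, and Gaussian concentration then shows that the next step also contracts. This plays the role of the leave-one-out induction used by Ma, Wang, Chi and Chen (2020) for gradient descent. To identify the limit, we compare the posterior with a log-concave measure that agrees with it along the path. A log-concave surrogate was used in a different setting by Nickl and Wang (2024).

Section 2 describes the model and Section 3 the algorithm. Section 4 contains the main results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Linear Regression with Incomplete Data

Let $Y_i\sim N_d(B_*^\top x_i,\Sigma_*)$, $i=1,\dots,n$, be independent, with $d\ge2$. The $n\times p$ design matrix $X$ has rows $x_i^\top$ and full column rank. The set of missing response entries is fixed. A random set that is independent of the responses is handled by conditioning. The prior density of $\theta=(B,\Sigma)$ is proportional to
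$$(\det\Sigma)^{-(m+1)/2}\exp\{-\operatorname{tr}(a\Sigma^{-1})/2\},$$
where $m$ is an integer and $a\succeq0$. The independence Jeffreys prior has $m=d$ and $a=0$. For $m\ge2d$ and $a\succ0$, the prior on $\Sigma$ is a proper inverse Wishart distribution. Let $\pi$ denote the unnormalized posterior measure.

**Remark 1.** If every row has a missing entry, the Jeffreys posterior is improper for every data set. Indeed, all proper principal submatrices of $I-\mathbf 1\mathbf 1^\top/d$ are positive definite, so the likelihood is bounded below near this singular matrix. The prior is not integrable there.

Fix $\kappa\ge2$. Our first condition is
$$p\le\kappa,\quad |m|\le\kappa d,\quad a\preceq\kappa d\,\Sigma_*,\quad \kappa_*\le\kappa,\tag{H1}$$
where $\kappa_*$ is the condition number of the correlation matrix of $\Sigma_*$.

We work in standardized coordinates. Put $y_i=\Sigma_*^{-1/2}(Y_i-B_*^\top x_i)$, transform the predictors so that $X^\top X=nI$, and transform $B$, $\Sigma$ and $a$ accordingly. The true parameter becomes $\theta_*=(0,I)$, and the matrix $Y$ with rows $y_i^\top$ is standard Gaussian. Let $Q_i$ be the orthogonal projection onto the span of $\Sigma_*^{-1/2}e_j$ over the responses $j$ missing in row $i$, and let $P_i=I-Q_i$. Observing row $i$ amounts to observing $P_iy_i$.

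We regard $P_i\Sigma P_i$ as an operator on the range of $P_i$. Write $G_i(\Sigma)$ for its inverse, extended by zero. Then $\pi$ has density $e^{-f}$, where
$$f(\theta)=\mathcal L(\theta)+\tfrac{m+1}2\log\det\Sigma+\tfrac12\operatorname{tr}(a\Sigma^{-1}),$$
$$\mathcal L(\theta)=\tfrac12\sum_i\big\{\log\det(P_i\Sigma P_i)+(y_i-B^\top x_i)^\top G_i(\Sigma)(y_i-B^\top x_i)\big\}.$$

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm and $\|\cdot\|$ is the spectral norm. For parameters, $|\theta|^2=|B|^2+|\Sigma|^2$ and $\|\theta\|=|B|+\|\Sigma\|$.

## 3. The DAI Algorithm

### 3.1 The chain

For a completed response matrix $Z$, let $\hat B=X^\top Z/n$ and $\mathrm{RSS}(Z)=Z^\top Z-n\hat B^\top\hat B$. Given $\theta_t$, the next state is drawn as follows.

1. **I step.** Draw all missing entries from their conditional normal distribution given $\theta_t$ and the observed entries. Call the completed matrix $Z$.
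2. **P step.** Draw $\Sigma_{t+1}\sim\mathrm{IW}_d(\nu,\mathrm{RSS}(Z)+a)$ with $\nu=n-p+m-d$. Then draw $B_{t+1}\sim N_{p,d}(\hat B,I/n,\Sigma_{t+1})$.

When $n\ge p+d$ and $\nu\ge d$, these steps are almost surely well defined. The transition kernel $K$ is reversible with respect to $\pi$, whether or not $\pi$ is finite.

The chain starts at the available-case estimate $\theta_0$, which is computed in the original coordinates. Regress each response $j$ on the predictors, using the rows where it is observed. This gives column $j$ of $B_0$ and a residual vector $\hat e_j\in\mathbb R^n$, padded with zeros. Let $M_j$ be the corresponding $n\times n$ residual projection, and set
$$(\Sigma_0)_{jk}=\hat e_j^\top\hat e_k/\operatorname{tr}(M_jM_k).$$
If this matrix is not positive definite, start anywhere.

### 3.2 Missing information

For $b\in\mathbb R^{p\times d}$ and symmetric $\Delta\in\mathbb R^{d\times d}$, define
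$$J_B(b)=\frac1n\sum_ix_ix_i^\top bQ_i,\qquad J_\Sigma(\Delta)=\Delta-\frac1n\sum_iP_i\Delta P_i .$$
The operator $J=(J_B,J_\Sigma)$ is self-adjoint and positive semidefinite. Its largest eigenvalue $r$ is the *fraction of missing information*. Thus
$$\sum_i\big(|P_ib^\top x_i|^2+|P_i\Delta P_i|^2\big)\ge(1-r)\,n\,(|b|^2+|\Delta|^2).\tag{1}$$
Let $\|J_\Sigma^t\|_\infty=\sup\{\|J_\Sigma^t(\Delta)\|:\|\Delta\|\le1\}$. Our second condition is
$$r\le1-2/\kappa,\qquad\sum_{t\ge0}\|J_\Sigma^t\|_\infty\le\kappa.\tag{H2}$$

**Proposition 2.** *Suppose that the model has an intercept and that the largest eigenvalue $\lambda$ of $J_B$ is less than $1/2$. Then (H2) holds for every $\kappa\ge8/(1-2\lambda)$. Moreover, $\lambda\le\kappa_*q$, where*
$$q=\max_j\Big\|\frac1n\sum_{i:\ j\text{ is missing in row }i}x_ix_i^\top\Big\|.$$

The proof is in Appendix E. With an intercept only, $q$ is the largest proportion of missing entries in a column. Nothing else is required of the missing structure.

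Condition (H2) can also hold when most entries are missing. For example, take an intercept only and a diagonal $\Sigma_*$. Suppose that all responses are observed equally often and that each pair is observed in a proportion $\alpha>0$ of the rows. Then $r=1-\alpha$ and $\|J_\Sigma^t\|_\infty\le3(1-\alpha)^t$.

## 4. Convergence Analysis

### 4.1 Preliminaries

Conditions (H1) and (H2) are assumed from now on. The positive constants $c$ and $C$ depend only on $\kappa$ and may change between occurrences. Put $\rho=r+1/\kappa<1$. Since $\kappa$ may be enlarged, $\rho$ can be taken arbitrarily close to $r$.

Let $\mu_t$ be the law of $\theta_t$ given the data. In standardized coordinates, define
$$\Theta_\ell=\{\theta:\Sigma\succeq\ell I\},\qquad U=\{\theta:|B|\le1,\ \|\Sigma-I\|\le1/5\}.$$
When $\pi(\Theta_\ell)<\infty$, let $\pi_\ell$ be the normalized restriction of $\pi$ to $\Theta_\ell$. In particular, $\pi_0$ is the posterior distribution, if it exists.

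### 4.2 Convergence at sample sizes of order $d$

**Theorem 3.** *Let $n\ge Cd$.*

1. *With probability at least $1-e^{-cn}$ over the data, the following holds for every $\ell\in[e^{-cn/d},1/2]$. The mass $\pi(\Theta_\ell)$ is finite, and*
$$\|\mu_t-\pi_\ell\|_{TV}\le n^2\rho^t+e^{-cn}\qquad\text{for all }0\le t\le e^{cn}.$$
2. *For $\sqrt{(d+\log n)/n}\le\varepsilon\le c$ and every $t\ge0$,*
$$\mathbb P(\|\theta_t-\theta_*\|>C\varepsilon)\le C(t+1)e^{-n\varepsilon^2},$$
*where the probability is over both the data and the chain.*

The proof occupies Appendices A–D. The bound in part 1 passes to the imputed entries, since they are drawn from their conditional distribution given $\theta_t$. When $d\ge\log n$, part 2 gives spectral error of order $\sqrt{d/n}$. This is the minimax order even for complete data (Lee and Lee, 2018).

### 4.3 Convergence to the full posterior

**Corollary 4.** *Suppose that one of the following holds.*

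1. *$n\ge Cd$, and either at least $2d+p$ rows are complete or $a\succeq(d/\kappa)\Sigma_*$.*
2. *$n\ge Cd\log d$ and $a\succeq d^{-\kappa}\Sigma_*$.*
3. *$n\ge Cd\log d$ and at least $d+p$ rows are complete.*

*Then, outside an event of probability $e^{-cn}$ (or $e^{-cn/d}$ in case 3), the posterior is proper and*
$$\|\mu_t-\pi_0\|_{TV}\le n^2\rho^t+e^{-cn}\qquad\text{for all }t\ge0 .$$

*Proof.* Take $\ell=e^{-cn/d}$ from Theorem 3. Let $S_c$ be the residual cross-product matrix of the complete rows, so that $\mathrm{RSS}(Z)\succeq S_c$ for every completion $Z$.

We claim that $S_c+a\succeq2n\ell I$. Under either assumption on $a$, this follows from the lower bound on $n/d$. Otherwise, $S_c$ dominates a standard Wishart matrix with $N=2d$ or $N=d$ degrees of freedom. The smallest eigenvalue of such a matrix is below $x$ with probability at most $(e\sqrt{Nx}/j)^j$, where $j=N-d+1$ (Halko, Martinsson and Tropp, 2011, Proposition A.3). Taking $x=2n\ell$ proves the claim with the stated probabilities.

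Hence, for every completion, the P step lands in $\Theta_\ell$ with probability at least $1-e^{-cn}$. Integrating over completions gives $\pi(\Theta_\ell)\ge(1-e^{-cn})\pi(\Theta_0)$. Now apply Theorem 3. The bound extends to all $t$ because the distance to stationarity is nonincreasing. ∎

### 4.4 Sharpness

**Theorem 5.** *Suppose also that $\Sigma_*=I$, that $d\ge6$ and $n\ge Cd$, and that every row has at least $d/\kappa$ missing entries. With probability at least $1-e^{-cn}$, the following hold.*

1. *Under the Jeffreys prior, $\pi(U)\le e^{-n}\pi(\Theta_\ell)$ for $\ell=e^{-Cn/d}$.*
2. *If $m\ge2d$ and $a=I$, the posterior is proper. If moreover $n\le cd\log d$, then $\pi_0(U)\le e^{-n}$, and*
$$\|\mu_t-\pi_0\|_{TV}\ge1-e^{-cn}\qquad\text{for all }t\le e^{cn}.$$

The proof is in Appendix E. The chain stays in $U$, so part 1 shows that the range of $\ell$ in Theorem 3 is optimal up to the constant in the exponent.

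For a concrete example, take $\Sigma_*=I$, an intercept only, $m=2d+2$ and $a=I$. Split the responses into three equal blocks, and omit each block from a different third of the rows. Then $\lambda=1/3$, and all the conditions hold. The chain mixes in $O(\log n)$ iterations when $n\ge Cd\log d$. It needs exponentially many when $Cd\le n\le cd\log d$.

## 5. Conclusion

In high dimensions, accuracy of the DAI algorithm and convergence to its posterior are different properties. The first holds once $n$ is a large multiple of $d$, even for an improper posterior. The second can require an additional factor of $\log d$.

The results assume a correctly specified Gaussian model, missingness independent of the responses, imputation of every missing entry, and the start in Section 3.1. The constants have not been optimized. Heavy-tailed errors and partial imputation are not covered, and we do not know whether the second half of (H2) can be removed.

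# Appendix

## A. Gaussian Estimates

We use three standard facts (Ledoux, 2001; Vershynin, 2018).

- An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean, or its median, by $Lu$ with probability at most $e^{-u^2/2}$.
- For $N\ge d$, the singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$.
- An $\eta$-separated subset of the unit ball of a $k$-dimensional normed space has at most $(1+2/\eta)^k$ points.

In Appendices A and B, $\sqrt{(d+\log n)/n}\le\varepsilon\le c$. An event is *likely* if it fails with probability at most $Ce^{-n\varepsilon^2}$. Lipschitz constants refer to $|\cdot|$.

**Lemma 6.** *Let $\omega$ be standard Gaussian, and let $\mathcal E=-\mathcal E$ have probability at least $1/2$.*

1. *If $F:\mathcal E\to\mathbb R$ is $L$-Lipschitz, then $\operatorname{Var}(F\mid\mathcal E)\le2L^2$ and*
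$$\mathbb P\big(\mathcal E,\ |F-\mathbb E[F\mid\mathcal E]|>L(2+u)\big)\le2e^{-u^2/2}.$$
2. *Let $H:\mathcal E\to\mathbb R^{n\times d}$ be odd. Suppose that its rows $h_i$ are $L_i$-Lipschitz with $\sum_iL_i^2\le L^2n\varepsilon^2$, and that, for all $\omega,\omega'\in\mathcal E$,*
$$|H(\omega)-H(\omega')|\le L\big(1+\|H(\omega)\|/\sqrt n\big)|\omega-\omega'|.$$
*If $L\varepsilon\le c$, then $\mathbb P(\mathcal E,\ \|H\|>CL\varepsilon\sqrt n)\le e^{-n\varepsilon^2}$.*
3. *If, in addition, $H$ is $L$-Lipschitz, then for fixed orthogonal projections $\Pi_i$ of rank at most $2k$, with $k\ge1$, and any $w>0$,*
$$\mathbb P\Big(\mathcal E,\ \sum_i|\Pi_ih_i|^2>CL^2n\varepsilon^2(k+w)\Big)\le2e^{-n\varepsilon^2w}.$$

*Proof.* Extend $F$ to an $L$-Lipschitz function $\tilde F$ on the whole space. Then $\mathbb E[(\tilde F-\mathbb E\tilde F)^2\mid\mathcal E]\le2L^2$, and part 1 follows.

For a unit vector $v$, oddness and part 1 give $\mathbb E[(h_i^\top v)^2\mid\mathcal E]\le2L_i^2$. The function $F_v=|Hv|/(1+\|H\|/\sqrt n)$ is $2L$-Lipschitz, and its conditional mean is at most $L\varepsilon\sqrt{2n}$. Apply part 1 on a $1/2$-net of the sphere. Outside the stated probability,
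$$\frac{\|H\|}{1+\|H\|/\sqrt n}\le CL\varepsilon\sqrt n\le\frac{\sqrt n}2 .$$
This proves part 2. For part 3, apply part 1 to $(\sum_i|\Pi_ih_i|^2)^{1/2}$, whose conditional second moment is at most $4kL^2n\varepsilon^2$. ∎

The next lemma uses a moment comparison of the kind used for Gaussian matrices with operator coefficients by Haagerup and Thorbjørnsen (1999).

**Lemma 7.** *Let $(u_i,v_i)$ be independent centered Gaussian vectors in $\mathbb R^{2d}$ with covariance matrices bounded by $CI$. Let $N_i$ be fixed $d\times d$ matrices with $\|N_i\|\le1$. It is likely that*
$$\Big\|\sum_iN_i\otimes(u_iv_i^\top-\mathbb Eu_iv_i^\top)\Big\|+\Big\|\sum_iN_i\otimes u_ix_i^\top\Big\|\le C\varepsilon n .$$

*Proof.* Put $F(u,v)=\sum_iN_i\otimes u_iv_i^\top$ and $k=\lceil n\varepsilon^2\rceil$. For an independent copy $(u',v')$,
$$2\{F(u,v)-F(u',v')\}=F(u+u',v-v')+F(u-u',v+v').$$
The two arguments of each term on the right are independent. Adding independent centered noise to an argument can only increase moments of the norm. By Jensen's inequality, it therefore suffices to bound the $2k$th moment of $\|F(u,v)\|$ when $u$ and $v$ are independent standard Gaussian $n\times d$ matrices.

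Expand $\mathbb E\operatorname{tr}(FF^\top)^k$. Each term is the trace of a product of the $N_i$ and their transposes, multiplied by a sum of Gaussian monomial moments. The first factor has absolute value at most $d$, and the second is nonnegative. Hence
$$\mathbb E\|F\|^{2k}\le d\,\mathbb E\operatorname{tr}(u^\top vv^\top u)^k\le d^2\,\mathbb E\|u^\top v\|^{2k}\le(C\varepsilon n)^{2k}.$$
The last step holds because, given $u$, $\|u^\top v\|$ is at most $\|u\|$ times the norm of a $d\times d$ standard Gaussian matrix. Markov's inequality bounds the first term of the lemma.

For the second term, treat the $p$ coordinates of $x_i$ separately and absorb their signs into $N_i$. The same comparison reduces the problem to the vector $\sum_i|x_{ij}|u_i\sim N(0,nI)$. ∎

## B. The Path of the Chain

**Lemma 8.** *There is a likely event, invariant under $Y\mapsto-Y$, on which $B_0$ is odd, $\Sigma_0$ is even, $\theta_0$ is $C/\sqrt n$-Lipschitz, and $\|\theta_0-\theta_*\|\le C\varepsilon$.*

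*Proof.* By rescaling the responses, we may assume that $\Sigma_*$ is a correlation matrix. Original and standardized norms then agree up to constants.

Let $\tilde e_j=\Sigma_*^{-1/2}e_j$, so that $P_i\tilde e_j=0$ when response $j$ is missing in row $i$. Apply (1) to $\Delta=\tilde e_j\tilde e_k^\top+\tilde e_k\tilde e_j^\top$. It shows that each pair of responses is observed in at least $(1-r)n$ rows, whence $\operatorname{tr}(M_jM_k)\ge(1-r)n-2p\ge cn$. Applying (1) to $b=\beta\tilde e_j^\top$ shows that each available-case Gram matrix dominates $(1-r)nI$.

Thus $B_0$ is linear in $Y$ and $C/\sqrt n$-Lipschitz. The residual matrix $(\hat e_1,\dots,\hat e_d)$ is linear and $C$-Lipschitz. By a net argument, its spectral norm is at most $C\sqrt n$ except with probability $e^{-n}$. On that symmetric event, $\Sigma_0$ is $C/\sqrt n$-Lipschitz.

The estimator is unbiased, and by Cauchy–Schwarz conditioning on this event changes its mean by at most $Cde^{-n/2}$. Apply Lemma 6(1) to the bilinear forms of $B_0$ and $\Sigma_0$ over $1/4$-nets of the spheres. ∎

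We now write one iteration as a random map. Let $\Xi$, with rows $\xi_i^\top$, and $\Lambda$ be standard Gaussian matrices of sizes $n\times d$ and $p\times d$. Let $W\sim\mathrm{IW}_d(\nu,nI)$. These are independent, and $\|W-I\|\le C\varepsilon$ is likely. With $A_i=\Sigma G_i(\Sigma)$, the iteration is
$$\tilde y_i=B^\top x_i+\Sigma^{1/2}\xi_i,\qquad z_i=\tilde y_i+A_i(y_i-\tilde y_i),$$
$$T=\{\mathrm{RSS}(Z)+a\}/n,\qquad\Sigma_+=T^{1/2}WT^{1/2},\qquad B_+=\hat B+\Lambda\Sigma_+^{1/2}/\sqrt n .$$
Write $\omega=(Y,\Xi,\Lambda)$. At $\theta_*$ the completed matrix is $Z^\circ$, whose rows $z_i^\circ=P_iy_i+Q_i\xi_i$ are standard Gaussian.

For a direction $(b,\Delta)$, let $D$ be the matrix with rows $Q_i\{b^\top x_i+\Delta(z_i^\circ-\xi_i/2)\}$. Define
$$\hat J(b,\Delta)=\big(X^\top D,\ D^\top Z^\circ+Z^{\circ\top}D\big)/n .$$
Since $\mathbb E(z_i^\circ-\xi_i/2)z_i^{\circ\top}=I-Q_i/2$, we have $\mathbb E\hat J=J$. By Lemma 7, the following bounds are likely with $\delta=C\varepsilon$:
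$$\|Y\|,\|\Xi\|\le2\sqrt n,\qquad\|\hat J-J\|,\ \Big\|\frac{Z^{\circ\top}Z^\circ}n-I\Big\|,\ \frac{\|X^\top Z^\circ\|}n,\ \frac{\|\Lambda\|}{\sqrt n},\ \|W-I\|\le\delta .\tag{2}$$
Here $\|\hat J-J\|$ is the operator norm induced by $|\cdot|$.

Now let $\delta$ be a small constant. Call a step *regular* if (2) holds, $\|\theta-\theta_*\|\le\delta$, and $\|Z-Z^\circ\|\le\delta\sqrt n$.

**Lemma 9.** *If $\delta$ is small enough, any two regular steps with the same $W$ satisfy*
$$|\theta_+-\theta_+'|\le\rho|\theta-\theta'|+C|\omega-\omega'|/\sqrt n .$$

*Proof.* Let $(b,\Delta)=\theta-\theta'$. The identity $G_i-G_i'=-G_i\Delta G_i'$ gives $A_i-A_i'=(I-A_i)\Delta G_i'$. Hence
$$z_i-z_i'=(I-A_i)\{\tilde y_i-\tilde y_i'+\Delta G_i'(y_i'-\tilde y_i')\}+A_i(y_i-y_i').\tag{3}$$
The vectors $G_i'(y_i'-\tilde y_i')$ are the rows of $(Z'-XB'-\Xi'\Sigma'^{1/2})\Sigma'^{-1}$. So, assuming only that $\theta,\theta'\in U$ and $\|\Xi'\|\le2\sqrt n$,
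$$|Z-Z'|\le C(\sqrt n+\|Z'\|)|\theta-\theta'|+C|\omega-\omega'|.\tag{4}$$

For regular steps, the matrix just described is within $C\delta\sqrt n$ of $Z^{\circ\prime}-\Xi'$ in spectral norm. Also $\|A_i-P_i\|\le C\delta$. Writing $R=\Sigma^{1/2}-\Sigma'^{1/2}$, the identity $\Delta=\Sigma^{1/2}R+R\Sigma'^{1/2}$ gives $|R-\Delta/2|\le C\delta|\Delta|$. Put $\eta=\delta|\theta-\theta'|+|\omega-\omega'|/\sqrt n$. Then (3) yields
$$|Z-Z'-D'|\le C\sqrt n\,\eta,$$
where $D'$ is built from $\omega'$ and $(b,\Delta)$.

Next, $Z^\top Z-Z'^\top Z'=(Z-Z')^\top Z+Z'^\top(Z-Z')$. Replacing the two undifferenced factors by $Z^{\circ\prime}$ costs, in Frobenius norm, at most
$$2\delta\sqrt n\,|Z-Z'|+\|Z-Z'\|\,|Z^\circ-Z^{\circ\prime}|\le Cn\eta .$$
The term $\hat B^\top\hat B$ changes by at most $C\eta$. The matrices $T$, $T'$ and $W$ are within $C\delta$ of $I$, so the square-root identity gives $|\Sigma_+-\Sigma_+'-(T-T')|\le C\eta$. The noise term in $B_+$ also changes by at most $C\eta$. Altogether,
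$$|\theta_+-\theta_+'-\hat J'(\theta-\theta')|\le C\eta .$$
Since $\|\hat J'\|\le r+\delta$, the lemma follows. ∎

Let $g(\theta)$ and $\zeta(\theta)$ be the $n\times d$ matrices with rows
$$g_i(\theta)=G_i(\Sigma)(y_i-B^\top x_i),\qquad\zeta_i(\theta)=(\Sigma-I)g_i(\theta).$$
Note that $g_i(\theta_*)=P_iy_i$. For two parameters and two data sets,
$$g_i-g_i'=G_i(y_i-y_i'-b^\top x_i-\Delta g_i').\tag{5}$$

**Proposition 10.** *There is a constant $C_2$ such that, except with probability $C(t+1)e^{-n\varepsilon^2}$, the first $t$ steps are regular and $\theta=\theta_t$ satisfies*
$$\|\theta-\theta_*\|\le C_2\varepsilon,\qquad\|g(\theta)-g(\theta_*)\|\le C_2\varepsilon\sqrt n .\tag{6}$$
*Consider any fixed countable family, indexed by $s$, of numbers $k(s)\ge1$ and $w(s)>0$ and orthogonal projections $\Pi_i^s$ of rank at most $2k(s)$. Except with additional probability $2\sum_se^{-n\varepsilon^2w(s)}$, $\theta=\theta_t$ also satisfies*
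$$\sum_i|\Pi_i^s\zeta_i(\theta)|^2\le C_2^2\,n\varepsilon^2\{k(s)+w(s)\}\quad\text{for all }s.\tag{7}$$

*Proof.* Condition on the matrices $W$, assuming that each is within $C\varepsilon$ of $I$. The remaining inputs form one standard Gaussian vector. Choose a large constant $C_1$, and then require $\varepsilon$ to be small in terms of $C_1$. In Steps 1–3, $C$ does not depend on $C_1$.

*Step 1: the induction hypothesis.* Let $\mathcal E_t$ be the event on which Lemma 8 applies and every step $j<t$ is regular and satisfies
$$|B_{j+1}|+\|\Sigma_{j+1}-I-J_\Sigma(\Sigma_j-I)\|\le C_1\varepsilon .\tag{8}$$
This event is invariant under changing the sign of all Gaussian inputs. On it, $B_t$ is odd and $\Sigma_t$ is even. By (8) and (H2), $\|\theta_t-\theta_*\|\le2\kappa C_1\varepsilon$. By Lemma 9, $\theta_t$ is $C/\sqrt n$-Lipschitz on $\mathcal E_t$, uniformly in $t$. We show that $\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})\le Ce^{-n\varepsilon^2}$ whenever $\mathbb P(\mathcal E_t)\ge3/4$.

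*Step 2: replacing $\theta_t$ by a nonrandom value.* Let $\bar\theta=\mathbb E[\theta_t\mid\mathcal E_t]=(0,\bar\Sigma)$. Let $Z$ and $\bar Z$ be the completions at $\theta_t$ and $\bar\theta$, using the same noise. The rows of $\bar Z$ are independent centered Gaussian vectors.

Let $\mathcal E$ be the symmetric subset of $\mathcal E_t$ on which (2) holds with $C\varepsilon$ in place of $\delta$, and
$$\|\theta_t-\bar\theta\|\le C\varepsilon,\qquad\|\bar Z\|\le C\sqrt n,\qquad\max_i(|y_i|+|\xi_i|)\le C\varepsilon\sqrt n .$$
By Lemma 6(1) over nets and by Lemma 7, $\mathbb P(\mathcal E_t\setminus\mathcal E)\le Ce^{-n\varepsilon^2}$.

We can write $z_i=N_i(\theta_t)(y_i,\xi_i,x_i)$, where the matrix $N_i(\theta)$ satisfies $\|N_i(\theta)-N_i(\theta')\|\le C\|\theta-\theta'\|$ on $U$. By the product rule, row $i$ of the odd matrix $H=Z-\bar Z$ has Lipschitz constant on $\mathcal E$ at most
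$$L_i=C\varepsilon+C(\varepsilon\sqrt n+|x_i|)/\sqrt n .$$
Since $\sum_i|x_i|^2=np$, we have $\sum_iL_i^2\le Cn\varepsilon^2$. Inequality (4) supplies the other hypothesis of Lemma 6(2). Hence $\|Z-\bar Z\|\le C\varepsilon\sqrt n$ on $\mathcal E$, except with probability $e^{-n\varepsilon^2}$.

*Step 3: closing the induction.* The covariance of $\bar z_i$ is $\bar\Sigma-\bar A_i(\bar\Sigma-I)\bar A_i^\top$, and $\|\bar A_i-P_i\|\le CC_1\varepsilon$. The covariance of $\bar z_i-z_i^\circ$ is bounded by $(CC_1\varepsilon)^2I$. By Lemma 7, it is likely that $\|\bar Z-Z^\circ\|\le CC_1\varepsilon\sqrt n$ and
$$\|X^\top\bar Z/n\|+\|\bar Z^\top\bar Z/n-I-J_\Sigma(\bar\Sigma-I)\|\le C\varepsilon+CC_1^2\varepsilon^2 .$$
So step $t$ is regular. The left side of (8) at $j=t$ is at most $C\varepsilon+CC_1^2\varepsilon^2\le C_1\varepsilon$. This proves $\mathbb P(\mathcal E_t^c)\le C(t+1)e^{-n\varepsilon^2}$.

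*Step 4: the bounds on $g$ and $\zeta$.* Repeat Step 2 with $H=g(\theta_t)-g(\theta_*)$, using (5) in place of (4) and the likely bound $\|g(\theta_*)\|\le C\sqrt n$. This gives (6). On the resulting symmetric event, $\|g(\theta_t)\|\le C\sqrt n$. Hence $\zeta(\theta_t)=g(\theta_t)(\Sigma_t-I)$ is odd and $C$-Lipschitz, and its rows have Lipschitz constants $CL_i$. Lemma 6(3) gives (7). ∎

This proves part 2 of Theorem 3.

## C. The Shape of the Posterior

In this appendix we choose, in order, a small constant $\delta_0$, a smaller constant $\varepsilon$, and a small upper bound on $d\log(e/\ell)/n$. The last choice is what requires $n\ge Cd$ and $\ell\ge e^{-cn/d}$. Constants written $C_\delta$ may depend on $\delta_0$.

### C.1 Covering the parameter space

For $s=(\beta,S)$ with $\beta\in\mathbb R^{p\times d}$ and $S\succ0$, define
$$s\circ(B,\Sigma)=(\beta+BS^{1/2},\,S^{1/2}\Sigma S^{1/2}),$$
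$$k(s)=p+\operatorname{rank}(S-I),\qquad w(s)=\operatorname{tr}\psi(S)+\frac{|\beta|^2}{1+\|S\|},$$
where $\psi(x)=\log\{1+(x-1)^2\}$.

**Lemma 11.** *For every small $\delta_0$ there is $\delta_1\in(0,\delta_0)$, depending only on $\delta_0$ and $\kappa$, with the following property. For each $\ell\le1/2$ there is a countable set $\mathcal N$ such that:*

1. *Every $s\in\mathcal N$ has $w(s)\ge1/200$ and $k(s)+|\log\det S|\le C_\delta w(s)\log(e/\ell)$.*
2. *At most $\exp\{C_\delta xd\log(e/\ell)\}$ elements of $\mathcal N$ have $w(s)\le x$.*
3. *$\Theta_\ell\setminus U\subset\bigcup_{s\in\mathcal N}s\circ U_s$. Here $U_s$ is the set of $\vartheta$ for which some $\delta\in[\delta_1,\delta_0]$ satisfies*
$$\|\vartheta-\theta_*\|\le\delta,\qquad k(s)\delta^2\le\delta_0\{w(s)+|\vartheta-\theta'|^2\}\ \text{ whenever }\|\theta'-\theta_*\|\le\delta_1 .\tag{9}$$

*Proof.* Let $j_0=\lceil C/\delta_0\rceil$, $\tau_j=2^{-j}\delta_0$ and $\delta_1=\tau_{j_0}/10$. Let $\mathcal S$ consist of the matrices $S\succeq\ell I$ whose eigenvalues $s_j$ either equal 1 or differ from 1 by more than $\tau_{j_0}$. For $S\in\mathcal S$,
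$$\sum_{s_j\ne1}(1+|\log s_j|)\le C_\delta\operatorname{tr}\psi(S)\log(e/\ell).\tag{10}$$

*Construction.* For $l\ge1$, let $k_l$ count the $s_j\ne1$ with $l-1\le|\log s_j|<l$. At most $2^h$ sequences $(k_l)$ have $\sum_llk_l=h$. Factor $S^{1/2}=\cdots F_2F_1$ according to these groups of eigenvalues, so that $F_l-I$ has rank $k_l$.

Round $F_l$ to a matrix $\tilde F_l$ within spectral distance $c\delta_1e^{-3l}$. Writing $F_l-I$ as a product of two factors of size $d\times k_l$ shows that $\exp(C_\delta lk_ld)$ rounded values suffice. The matrices $F_l$ and $F_{l-1}\cdots F_1$ and their inverses have norm at most $e^{l/2}$. Hence
$$\cdots\tilde F_2\tilde F_1=S^{1/2}\cdots(I+E_2)(I+E_1),\qquad\|E_l\|\le c\delta_1e^{-3l/2}.$$
It follows that two members $S,S'$ of $\mathcal S$ with the same $(k_l)$ and the same roundings satisfy $(1-\delta_1)S\preceq S'\preceq(1+\delta_1)S$.

Keep one representative $S$ of each class. For each representative, let $\beta S^{-1/2}$ range over a maximal $\delta_1$-separated subset of $\mathbb R^{p\times d}$. Discard the pairs with $w(s)<1/200$. Part 1 follows from (10). If $w(s)\le x$, then $|\beta S^{-1/2}|^2\le Ce^{Cx}/\ell$. A volume bound and (10) now give part 2.

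*Covering.* Let $(B,\Sigma)\in\Theta_\ell\setminus U$. Let $N_j$ count the eigenvalues $\sigma$ of $\Sigma$ with $|\sigma-1|>\tau_j$, and put
$$M=\sum_{|\sigma-1|>\tau_{j_0}}\min\{(\sigma-1)^2,1\}.$$
Since $\sum_{j=1}^{j_0}N_j\tau_j^2\le2M$, some $j$ has $N_j\tau_j^2\le2M/j_0$.

Replace by 1 the eigenvalues of $\Sigma$ within $\tau_j$ of 1, and let $S$ represent the resulting matrix. Choose $\beta$ in the net with $|(B-\beta)S^{-1/2}|\le\delta_1$. Then $(B,\Sigma)=s\circ\vartheta$ with $\|\vartheta-\theta_*\|\le\delta:=2\tau_j$. Because $(B,\Sigma)\notin U$, we have $w(s)\ge1/200$.

Passing to the representative changes each eigenvalue by a factor $1\pm2\delta_1$ at most. So the terms of $M$ with $|\sigma-1|>\tau_j$ sum to at most $Cw(s)$. By the Hoffman–Wielandt inequality, the other terms sum to at most $C|\vartheta-\theta'|^2$. Finally, $k(s)\delta^2\le8M/j_0+p\delta_0^2$, which gives (9). ∎

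By parts 1 and 2, for any fixed $c'>0$ and sufficiently small $d\log(e/\ell)/n$,
$$\sum_{s\in\mathcal N}e^{-c'nw(s)}\le e^{-c'n/500}.\tag{11}$$

For $s\in\mathcal N$, let $\mathcal H_i$ be the subspace of $\operatorname{range}(P_i)$ orthogonal to the ranges of $S-I$ and $\beta^\top$. Let $\mathcal K_i$ be its orthogonal complement in $\operatorname{range}(P_i)$, so that $\dim\mathcal K_i\le k(s)$. Let $\Pi_i^s$ project onto $\mathcal K_i+S^{1/2}\mathcal K_i$, which is orthogonal to $\mathcal H_i$.

With this family of projections, let $\Gamma_0$ be the set of $\theta$ satisfying (6) and (7). Let $\Gamma$ be the same set with $2C_2$ in place of $C_2$. Both sets depend on the data. We take $C_2\ge1$ and $2C_2\varepsilon\le\delta_1$.

### C.2 A log-concave majorant

Write $f_{\theta'}(\theta)=f(\theta')+\langle\nabla f(\theta'),\theta-\theta'\rangle$, and let $c_0=(1-r)/50$.

**Lemma 12.** *Except with probability $e^{-cn}$,*
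$$f(\theta)\ge f_{\theta'}(\theta)+c_0n|\theta-\theta'|^2\qquad\text{for all }\theta\in U,\ \theta'\in\Gamma .$$

*Proof.* Let $(b,\Delta)=\theta-\theta'$ and $v_i=b^\top x_i+\Delta g_i(\theta')$. Direct expansion shows that the $i$th quadratic form in $2\mathcal L$ exceeds its tangent at $\theta'$ by exactly $v_i^\top G_i(\Sigma)v_i$. This is at least $\frac56|P_iv_i|^2$. Apply Taylor's theorem to the log-determinants, and use the convexity of $\operatorname{tr}(a\Sigma^{-1})$. This gives
$$2\{f(\theta)-f_{\theta'}(\theta)\}\ge\frac56\sum_i|P_iv_i|^2-\frac{25}{32}\Big(\sum_i|P_i\Delta P_i|^2+|m+1|\,|\Delta|^2\Big).$$
By (6) and Lemma 7,
$$\sum_i|P_iv_i|^2\ge\sum_i\big(|P_ib^\top x_i|^2+|P_i\Delta P_i|^2\big)-C\varepsilon n|\theta-\theta'|^2 .$$
Since $5/6-25/32=5/96$, the result follows from (1). ∎

When $\Gamma$ is nonempty, put $\tilde f=\sup_{\theta'\in\Gamma}f_{\theta'}$, and let $\tilde\pi$ have density $e^{-\tilde f}$ on $U$. This finite measure is log-concave. By Lemma 12,
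$$\tilde\pi\ge\pi\ \text{ on }U,\qquad\tilde\pi=\pi\ \text{ on }\Gamma .\tag{12}$$

### C.3 The mass outside $U$

**Lemma 13.** *For every $S\succ0$, $\ \sum_i\operatorname{tr}\psi(P_iSP_i)\ge cn\operatorname{tr}\psi(S)$.*

*Proof.* Let $\sigma=1-r$. Applying (1) to rank-one $\Delta$ gives $n^{-1}\sum_iP_i\succeq\sigma I$. Let $N(t)$ and $N_i(t)$ count the eigenvalues above $t$ of $S$ and $P_iSP_i$.

If $\Pi$ is the spectral projection of $S$ above $t$, then $P_iSP_i\succeq tP_i\Pi P_i$. The matrices $P_i\Pi P_i$ have rank at most $N(t)$, norm at most 1, and average trace at least $\sigma N(t)$. Therefore
$$\sum_iN_i(\sigma t/2)\ge n\sigma N(t)/2 .$$
Use this at $t_0=4/\sigma$, and also integrate it against $dt/t$ over $t\ge t_0$. The sum in the lemma is then at least $cn\sum_{s_j>t_0}\psi(s_j)\ge cnN(t_0)$.

Let $S'$ be $S$ with its eigenvalues above $t_0$ replaced by 1. The function $\min(\psi,1)$ has total variation less than 2 on $(0,\infty)$. By interlacing,
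$$\operatorname{tr}\psi(P_iSP_i)\ge c|P_i(S'-I)P_i|^2-2N(t_0).$$
By (1), the sum is also at least $cn|S'-I|^2-2nN(t_0)$. A suitable convex combination of the two bounds proves the lemma. ∎

**Lemma 14.** *Except with probability $e^{-cn}$, if $\Gamma$ is nonempty then $\pi(\Theta_\ell\setminus U)\le e^{-cn}\tilde\pi(U)$.*

*Proof.* Fix $s\in\mathcal N$, and write $k$, $w$ and $\Pi_i$ for the associated quantities. Let $\vartheta=(B,I+E)\in U_s$, with $\delta$ as in (9), and let $\theta'\in\Gamma$. In Steps 1–3, $c$ and $C$ do not depend on $\delta_0$ or $\varepsilon$.

*Step 1: the likelihood ratio.* Take the polar decomposition $S^{1/2}P_i=R_iT_i$, where $T_i=(P_iSP_i)^{1/2}$ and $R_i^\top R_i=P_i$. Put $u_i=T_i^{-1}P_i(y_i-\beta^\top x_i)$. The density of $P_iy_i$ under $s\circ\vartheta$ equals $(\det T_i)^{-1}$ times the density under $\vartheta$ of the component in $\operatorname{range}(R_i)$, evaluated at $R_iu_i$.

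The vectors $R_iu_i$ and $P_iy_i$ have the same component in $\mathcal H_i$, and its marginal density cancels in the likelihood ratio. Their other components lie in $S^{1/2}\mathcal K_i$ and $\mathcal K_i$, respectively.

Under $\vartheta$, the conditional law on $\mathcal H_i^\perp$ given the component in $\mathcal H_i$ is $N(\chi_i,I+D_i)$, with $\|D_i\|\le\delta$. Let $\Pi$ project onto $\mathcal K_i$ or $S^{1/2}\mathcal K_i$. Up to a common constant, minus twice the conditional log-density at $v\in\operatorname{range}(\Pi)$ is
$$|v|^2+\operatorname{tr}(D_i\Pi)-v^\top D_iv-2v^\top\chi_i+O(\delta^2k+\delta^2|v|^2+|\Pi_i\chi_i|^2).$$

The two projections differ by $R_iR_i^\top-P_i$, which has rank at most $2k$ and Frobenius norm at most $2|R_i-P_i|$. The two vectors differ by at most $|u_i-P_iy_i|+|(R_i-P_i)y_i|$. Subtract the two expansions and use $2xy\le\gamma x^2+y^2/\gamma$. For $\gamma\le1/8$ and $\delta_0\le c\gamma$, we obtain
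$$2\{\mathcal L(s\circ\vartheta)-\mathcal L(\vartheta)\}\ge I_1-\gamma I_2-(C/\gamma)I_3,\tag{13}$$
where
$$\begin{aligned}
I_1&=\sum_i\big(\log\det T_i^2+|u_i|^2-|P_iy_i|^2-\tfrac18|u_i-P_iy_i|^2\big),\\
I_2&=\sum_i\big(|R_i-P_i|^2+|(R_i-P_i)y_i|^2\big),\\
I_3&=\sum_i\big(\delta^2k+\delta^2|\Pi_iy_i|^2+|\Pi_i\chi_i|^2\big).
\end{aligned}$$

*Step 2: the terms $I_1$ and $I_2$.* In eigenbases of the $T_i$, the sum $I_1$ consists of independent scalar terms with $y\sim N(0,1)$ and $u=(y-\alpha)/\tau$. Tilt the law of $y$ by $\exp\{-(\log\tau^2+u^2-y^2)/4\}$. The normalizing constant is $e^{-h}$, where
$$h=\frac12\log\frac{1+\tau^2}{2\tau}+\frac{\alpha^2}{4(1+\tau^2)} .$$
Under the tilted law, $u-y$ is normal with variance $2(1-\tau)^2/(1+\tau^2)\le2$ and mean $-\alpha(1+\tau)/(1+\tau^2)$. Its second moment is at most $8h$. Hence the tilted expectation of $e^{(u-y)^2/32}$ is at most $e^{h/2}$.

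Let $h_s$ be the sum of all these values of $h$. Then $\mathbb Ee^{-I_1/4}\le e^{-h_s/2}$, so $I_1\ge h_s$ except with probability $e^{-h_s/4}$. By Lemma 13 and (1),
$$h_s\ge cnw+c\sum_i\operatorname{tr}\psi(T_i^2).$$

Next, $R_i-P_i=(S^{1/2}-I)P_i-R_i(T_i-P_i)$. Separate the eigenvalues of $S$ and $T_i^2$ that exceed 4. This writes $R_i-P_i$ as a sum of two matrices. The rank of the first and the squared Frobenius norm of the second are both at most $C\operatorname{tr}\psi(S)+C\operatorname{tr}\psi(T_i^2)$. Since $\|R_i-P_i\|\le2$, it follows that $\sum_i|R_i-P_i|^2\le Ch_s$. By Gaussian concentration, $I_2\le Ch_s$ except with probability $e^{-h_s}$. Fix $\gamma$ so small that $I_1-\gamma I_2\ge h_s/2$ on these events.

*Step 3: the term $I_3$.* Let $g_i^{\mathcal H}\in\mathcal H_i$ be defined like $g_i(\vartheta)$, with $\mathcal H_i$ as the observed subspace. Then $\Pi_i\chi_i=\Pi_i(B^\top x_i+Eg_i^{\mathcal H})$.

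The vector $(I+E)(g_i(\vartheta)-g_i^{\mathcal H})$ is orthogonal to $\mathcal H_i$. So $|g_i(\vartheta)-g_i^{\mathcal H}|$ is at most twice the length of the $\mathcal K_i$-component of $g_i(\vartheta)$. That component equals the $\mathcal K_i$-component of $y_i-B^\top x_i-\zeta_i(\vartheta)$. Therefore
$$|\Pi_i\chi_i|\le C\big(|B^\top x_i|+\delta|\Pi_iy_i|+|\Pi_i\zeta_i(\vartheta)|\big).$$

With $\Delta=I+E-\Sigma'$, we have $\|\Delta\|\le2\delta$ and
$$\zeta_i(\vartheta)=\zeta_i(\theta')+\Delta P_iy_i+\Delta\{g_i(\theta')-P_iy_i\}+E\{g_i(\vartheta)-g_i(\theta')\}.$$
The first term is controlled by (7). We work on the likely event $\|g(\theta_*)\|\le C\sqrt n$, which does not depend on $s$. By (5) and (6), the squared lengths of the last two terms then sum to at most $C\delta^2n|\vartheta-\theta'|^2$.

For the second term, consider
$$\sup_{\|\Delta\|\le1}\Big\{\Big(\sum_i|\Pi_i\Delta P_iy_i|^2\Big)^{1/2}-\big(2nk+C\varepsilon n|\Delta|^2\big)^{1/2}\Big\}.$$
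This is a 1-Lipschitz function of $Y$, and by Lemma 7 its median is at most zero. So it is at most $\sqrt{nw}$, except with probability $e^{-nw/2}$. By homogeneity, for all $\Delta$ simultaneously,
$$\sum_i|\Pi_i\Delta P_iy_i|^2\le Cn(k+w)\|\Delta\|^2+C\varepsilon n|\Delta|^2 .$$
Also $\sum_i|\Pi_iy_i|^2\le Cn(k+w)$ except with probability $e^{-nw}$. Combining these bounds with (9) gives
$$I_3\le Cn\{\delta^2(k+w)+\delta|\vartheta-\theta'|^2\}\le C\delta_0n(w+|\vartheta-\theta'|^2).$$

*Step 4: integration.* Choose $\delta_0$ small. Then (13) gives
$$\mathcal L(s\circ\vartheta)-\mathcal L(\vartheta)\ge cnw-c_0n|\vartheta-\theta'|^2 .\tag{14}$$
The exceptional events do not depend on $\vartheta$ or $\theta'$. By (11), inequality (14) holds for all $s\in\mathcal N$ except with probability $e^{-cn}$.

The map $\vartheta\mapsto s\circ\vartheta$ has Jacobian $(\det S)^{(p+d+1)/2}$. It changes the precision matrix by a matrix of rank at most $2k$ that dominates $-2I$. Hence the prior ratio times the Jacobian is at most
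$$(\det S)^{(p+d-m)/2}e^{2k\|a\|}\le\exp\{C_\delta wd\log(e/\ell)\}.$$
Add (14) to the inequality of Lemma 12, so that the quadratic terms cancel, and take the supremum over $\theta'\in\Gamma$. Integrating over $U_s$ yields $\pi(s\circ U_s)\le e^{-cnw(s)}\tilde\pi(U)$. Sum over $s$, using Lemma 11(3) and (11). ∎

## D. Proof of Theorem 3

It remains to prove part 1. Use Appendix C with the smallest allowed $\ell$.

Apply Proposition 10, (11) and Markov's inequality. For all data outside an event of probability $e^{-cn}$, the chain has only regular steps and stays in $\Gamma_0$ up to time $e^{cn}$, with conditional probability at least $1-e^{-cn}$. Fix such data, for which Lemmas 12 and 14 also hold. Polynomial factors in $n$ are absorbed into $e^{-cn}$.

*Step 1: the laws $\mu_t$ stabilize.* For $\theta,\theta'\in U$, the Kullback–Leibler divergence between the two normal imputation laws is at most
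$$C|\theta-\theta'|^2\sum_i(1+|y_i|^2+|x_i|^2).$$
By Pinsker's inequality,
$$\|K(\theta,\cdot)-K(\theta',\cdot)\|_{TV}\le Cn|\theta-\theta'| .\tag{15}$$

Let $1\le t\le t'\le e^{cn}$. Run one chain for $t'-1$ steps. Run a second from $\theta_0$, using the last $t-1$ noise variables of the first. By Lemma 9, they end within $C\sqrt n\,\rho^{t-1}$ of each other, except with probability $e^{-cn}$. Then (15) gives
$$\|\mu_t-\mu_{t'}\|_{TV}\le n^2\rho^t+e^{-cn}.\tag{16}$$
It therefore suffices to show that $\mu_{n+1}$ is within $e^{-cn}$ of $\pi_\ell$.

*Step 2: an almost invariant density.* Let $p(z\mid\theta)$ be the imputation density, and let $\bar p(z)=\int p(z\mid\theta)\,\pi(d\theta)$. Let $\varrho$ be the law of the completion drawn from $\theta_n$. Define
$$h(\theta)=1_U(\theta)\int_{\|z\|\le3\sqrt n}\frac{p(z\mid\theta)}{\bar p(z)}\,\varrho(dz).$$
Then $h\pi\le\mu_{n+1}$, and the difference has mass at most $e^{-cn}$. By (16) and reversibility, $\int|h-Kh|\,d\pi\le e^{-cn}$.

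In the integral defining $h$, we have $|\log p(z\mid\theta)|\le Cn^2$. So the function $\phi=1_U\{1+\log(h/\inf_Uh)\}$ takes values in $[0,Cn^2]$. Writing primes for values at $\theta'$, we have $(h-h')^2\le(h+h')(h-h')(\phi-\phi')$.

Put $D(\theta)=\int|h(\theta)-h(\theta')|\,K(\theta,d\theta')$. By Cauchy–Schwarz and reversibility,
$$\Big(\int D\,d\pi\Big)^2\le4\int\phi\,(h-Kh)\,d\pi\le e^{-cn}.$$

*Step 3: isoperimetry.* Suppose that $\theta,\theta'\in U$ and $|\theta-\theta'|\le n^{-2}$. By (15), their transition laws share mass at least $1/2$. Hence $|h(\theta)-h(\theta')|\le2D(\theta)+2D(\theta')$. By (5), the $n^{-2}$-neighborhood of $\Gamma_0$ lies in $\Gamma$.

Put $h_0=h1_{\Gamma_0}$ and $D_0=2D1_\Gamma+h1_{\Gamma\setminus\Gamma_0}$. For all such pairs,
$$|h_0(\theta)-h_0(\theta')|\le D_0(\theta)+D_0(\theta').$$
By (12), $\int D_0\,d\tilde\pi=\int D_0\,d\pi\le e^{-cn}$.

We use the following inequality (Dyer and Frieze, 1991; Lovász and Simonovits, 1993). Suppose that a convex body of diameter $R$ is partitioned into measurable sets $V_1,V_2,V_3$, with $V_1$ and $V_2$ at distance at least $\eta$. Then every log-concave measure $\tilde\pi$ on the body satisfies
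$$\tilde\pi(V_3)\ge(2\eta/R)\min\{\tilde\pi(V_1),\tilde\pi(V_2)\}.$$

Apply this in $U$ to $V_1=\{h_0-D_0>x\}$ and $V_2=\{h_0+D_0<x\}$. It gives
$$\min\{\tilde\pi(h_0>x),\tilde\pi(h_0\le x)\}\le Cn^3\,\tilde\pi(|h_0-x|\le D_0).$$
Integrate over $x\in\mathbb R$. If $\bar h$ is a median of $h_0$ under $\tilde\pi$, then
$$\int|h_0-\bar h|\,d\tilde\pi\le Cn^3\int D_0\,d\tilde\pi\le e^{-cn}.$$

The measure $h_0\tilde\pi=h_0\pi$ is within $e^{-cn}$ of $\mu_{n+1}$. Hence so is $\bar h\tilde\pi$, and
$$\tilde\pi(U\setminus\Gamma_0)\le e^{-cn}\tilde\pi(U).\tag{17}$$
By (12), (17) and Lemma 14, the restriction of $\pi$ to $\Theta_\ell$ differs from $\tilde\pi$ by total mass at most $e^{-cn}\tilde\pi(U)$. The same is true for every larger $\ell\le1/2$, since then $U\subset\Theta_\ell$. Normalizing completes the proof. ∎

## E. Proofs of Proposition 2 and Theorem 5

*Proof of Proposition 2.* Testing $J_B$ in the intercept direction gives $\bar P:=n^{-1}\sum_iP_i\succeq(1-\lambda)I$. For a unit vector $v$, we have $v^\top J_\Sigma(\Delta)v=\operatorname{tr}(\Delta N)$, where
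$$N=vv^\top-\frac1n\sum_iP_ivv^\top P_i\preceq vv^\top-\bar Pvv^\top\bar P .$$
Put $\alpha=v^\top\bar Pv\ge1/2$ and $\sigma=1+|\bar Pv|^2\le1+\alpha$. The matrix $N$ has trace $1-\alpha$ and at most one positive eigenvalue. That eigenvalue is at most $(2-\sigma+\sqrt{\sigma^2-4\alpha^2})/2$. So the trace norm of $N$ is at most $1-(\sigma-\alpha)+\sqrt{\sigma^2-4\alpha^2}$. Now
$$(\sigma-\alpha)^2-(\sigma^2-4\alpha^2)=\alpha\,v^\top(2\bar P-I)(2I-\bar P)v\ge(1-2\lambda)/2 .$$
Since $\sigma-\alpha\le1$, it follows that $\|J_\Sigma\|_\infty\le1-(1-2\lambda)/4$. This also bounds the eigenvalues of $J_\Sigma$, and (H2) follows.

For the last claim, assume that $\Sigma_*$ is a correlation matrix. The conditional covariance $\Sigma_*^{1/2}Q_i\Sigma_*^{1/2}$ is at most $\|\Sigma_*\|$ times the projection onto the missing coordinates of row $i$. Summing column by column,
$$\frac1n\sum_i|Q_ib^\top x_i|^2\le\|\Sigma_*\|\,q\,|b\Sigma_*^{-1/2}|^2\le\kappa_*q|b|^2 .\qquad∎$$

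*Proof of Theorem 5.* Work on the event of Appendix D. By (12) and (17), $\pi(\Gamma)\ge\pi(U)/2$.

Let $v$ be a unit vector within $1/(2\sqrt\kappa)$ of $\mathbf 1/\sqrt d$. Then $|Q_iv|\ge c$ for every $i$. For $x\ge2$, map $\theta\in\Gamma$ to the parameter with the same $B$ and with precision matrix $\Omega+xvv^\top$, where $\Omega=\Sigma^{-1}$.

Under $\theta$, given the observed part of row $i$, the variable $v^\top(z_i-B^\top x_i)$ is normal. Its mean is $\alpha_i=v^\top\Sigma g_i(\theta)$, and its variance $\sigma_i^2$ lies between $c$ and $v^\top\Sigma v$. The map multiplies the likelihood of row $i$ by
$$\Big(\frac{1+xv^\top\Sigma v}{1+x\sigma_i^2}\Big)^{1/2}\exp\Big\{-\frac{x\alpha_i^2}{2(1+x\sigma_i^2)}\Big\}\ge e^{-C\alpha_i^2}.$$
By (6), $\sum_i\alpha_i^2\le Cn$.

In the coordinates $(B,\Omega)$, the map is a translation, and the prior density is $(\det\Omega)^{(m-2d-1)/2}e^{-\operatorname{tr}(a\Omega)/2}$. For $m\ge d$, this density is multiplied by at least $(2x)^{-(d+1)/2}e^{-x\|a\|/2}$.

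There are at least $(cx)^{d-1}$ admissible vectors $v$ at mutual distances at least $2/x$. The corresponding matrices $xvv^\top$ are at spectral distance at least 1 from each other, so the images of $\Gamma$ are disjoint. All the images lie in $\Theta_{1/(2x)}$. Since $d\ge6$,
$$\pi(\Theta_{1/(2x)})\ge x^{d/4}\,e^{-Cn-x\|a\|/2}\,\pi(U).\tag{18}$$
For part 1, take $x=e^{C'n/d}$ with $C'$ large.

For part 2, integrating the likelihood over $B$ leaves a multiple of the normal density of the residual contrasts. This is bounded by a multiple of a power of $\|\Omega\|$. The Wishart prior on $\Omega$ has all moments, so the posterior is proper. Taking $x=d$ in (18) gives $\pi_0(U)\le d^{-d/4}e^{Cn}$, which is at most $e^{-n}$ when $n\le cd\log d$. On the other hand, $\mu_t(U)\ge1-e^{-cn}$ for all $t\le e^{cn}$. ∎
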